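\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\jb}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}

\title{Identifiability and posterior contraction for discretely observed jump diffusions with state-dependent jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the transition kernel of a jump diffusion at a single lag determines its drift and its state-dependent L\'evy measure.
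The setting is $\R^d$, with unit diffusion coefficient, finite jump activity, and dynamics that are contracting and slowly varying at infinity.
We prove that two models with the same kernel, whose drifts differ by a bounded function, have the same drift and jump intensity, and that their L\'evy measures differ by a kernel of finite rank.
The difference vanishes unless the generator has a non-constant bounded eigenfunction.
For drifts that are linear up to a bounded term, a generic model has no such eigenfunction and is therefore identifiable at every lag.
Exceptions exist: in every dimension and at every lag there is a continuum of L\'evy measures with a common transition kernel.
For generic $s$-smooth jump densities with polynomial tails, the posterior contracts in $L^2$ at rate $(\log n)^{-s/2}$, and this rate is minimax optimal.
\end{abstract}

\section{Introduction}\label{introduction}

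A unit jump diffusion on $\R^d$ is a solution $X=(X_t)_{t\ge0}$ of
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+dW_t+dY_t,
\end{equation}
where $W$ is a Brownian motion and $Y$ is a piecewise constant process which jumps by $z\in\R^d_0:=\R^d\setminus\{0\}$ at rate $\nu(X_{t-},dz)$.
We call $b$ the drift, $\nu$ the L\'evy measure and $\lambda(x):=\nu(x,\R_0^d)$ the jump intensity, and write $\theta=(b,\nu)$.
The semigroup $P_t$ of $X$ has generator
\begin{equation*}
Lf=\tfrac12\Delta f+b\cdot\nabla f+Jf,\qquad Jf(x):=\int\{f(x+z)-f(x)\}\,\nu(x,dz).
\end{equation*}

Suppose that a stationary path is recorded at times $0,\delta,\ldots,n\delta$, with $\delta>0$ fixed, and gives data $x_{0:n}=(x_0,\ldots,x_n)$.
Conditionally on $x_0$, a prior $\Pi$ on a set $\Theta$ of pairs $\theta$ leads to the posterior
\begin{equation*}
\Pi(A\,|\,x_{0:n})=\frac{\int_A\prod_{i=1}^np^\theta_\delta(x_{i-1},x_i)\,\Pi(d\theta)}{\int_\Theta\prod_{i=1}^np^\theta_\delta(x_{i-1},x_i)\,\Pi(d\theta)},
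\end{equation*}
where $p_\delta^\theta$ is the transition density.
\citet{Koskela19} gave conditions under which such posteriors are consistent in a weak topology defined through $P_\delta$.
Their theorem says that the transition operator is learned.
Whether $b$ and $\nu$ are learned depends on a question which they left open: can two different pairs have the same $P_\delta$?
Such pairs are called \emph{aliases}.
They also raised the problem of obtaining a stronger topology and a rate of convergence.

Aliases are known to exist for finite Markov chains \citep{Speakman67} and for multivariate linear diffusions \citep{Phillips73,Hansen83}, because a matrix can have several logarithms.
They do not exist among reversible processes, whose generators are self-adjoint \citep{Hansen95}.
Reversibility underlies the fixed-lag theory for scalar diffusions \citep{Gobet04,vanderMeulen13,Nickl17} and for their multidimensional counterparts \citep{Gugushvili14,Nickl24,Alberti24}, but jumps destroy it even when $d=1$.
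For L\'evy processes \citep{Neumann09} and L\'evy-driven Ornstein--Uhlenbeck processes \citep{Jongbloed05}, an explicit characteristic function takes its place.
General state-dependent L\'evy measures have been estimated in the limit $\delta\to0$ \citep{Ueltzhofer13}.
We know of no identifiability theorem or rate for them at a fixed lag.

We show that aliasing is controlled by the bounded eigenfunctions of $L$.
Under the conditions of Section \ref{jump_diff}, and among drifts at bounded distance from the true one, the drift and the jump intensity are always identified, and the L\'evy measure is identified up to a kernel of finite rank.
It is identified exactly if $L$ has no non-constant bounded eigenfunction.
When jump sizes are bounded, only compactly supported eigenfunctions matter (Theorem \ref{ident}).
We show that these conditions hold generically and throughout several explicit models, and that without them identifiability can fail.
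A quantitative form of the argument gives posterior contraction for the jump density at the minimax rate (Theorem \ref{rates}).

The proof does not take a logarithm of $P_\delta$.
It starts from the fact, used for moment conditions by \citet{Hansen95}, that a generator commutes with its transition operator.
If $D$ is the difference between the generators of two aliases, then $P_\delta^mDf=DP_\delta^mf$.
The right side tends to zero \emph{uniformly on $\R^d$}, because $P_\delta^mf$ becomes flat.
This is very restrictive: however large $m$ is, a process started far enough away is only just arriving in any given region at time $m\delta$.
Wiener's Tauberian theorem and a backward uniqueness estimate will show that the functions whose orbits vanish uniformly form a finite-dimensional space.

Section \ref{jump_diff} states the assumptions and collects estimates on the semigroup.
Section \ref{identifiability} treats identifiability, and Section \ref{consistency} treats the posterior.
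Section \ref{examples} constructs aliases and priors, and Section \ref{discussion} discusses the scope of the results.

\section{Jump diffusions}\label{jump_diff}

Write $\jb{x}:=(1+|x|^2)^{1/2}$, and let $C_b$ be the space of bounded, continuous, complex functions on $\R^d$.
Operator norms refer to the supremum norm.
We fix a smooth $\chi:\R^d\to[0,1]$ which equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$, and set $\chi_R:=\chi(\cdot/R)$.
We also use
\begin{equation*}
\|g\|_w^2:=\int|g(x)|^2w(x)\,dx,\qquad w(x):=\jb{x}^{-d-1}.
\end{equation*}
For finite measures on $\R_0^d$ let
\begin{equation*}
\cW(\mu,\mu'):=\sup\Big\{\Big|\int g\,d(\mu-\mu')\Big|:\Lip(g)\le1,\ g(0)=0\Big\}.
\end{equation*}
This is the Wasserstein distance between $\mu$ and $\mu'$ once their masses have been equalised by atoms at the origin.
The uniform distance between pairs is
\begin{equation*}
d_\infty(\theta,\theta'):=\|b-b'\|_\infty+\sup_x\|\nu(x,\cdot)-\nu'(x,\cdot)\|_{TV}.
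\end{equation*}
Objects belonging to a pair $\theta_0$ carry the index $0$.

\begin{defn}\label{regular}
A pair $\theta$ is \emph{admissible} if $b$ is Lipschitz, $x\mapsto\nu(x,\cdot)$ is $\cW$-continuous, and
\begin{equation}\label{moment}
\sup_x\int\jb{z}^{d+1}\,\nu(x,dz)<\infty.
\end{equation}
It is \emph{regular} if, in addition, there are $\kappa,R_0,C_0>0$ such that
\begin{align}
h\cdot\nabla b(x)h&\le-\kappa|h|^2&&\text{for all $h\in\R^d$ and almost all $|x|>R_0$},\label{contract}\\
\int\nu(x,A-x)\,dx&\le C_0\operatorname{Leb}(A)&&\text{for all Borel sets $A$},\label{spread}
\end{align}
and if for every $r>0$, as $|x|\to\infty$,
\begin{equation}\label{slow}
\operatorname*{ess\,sup}_{|y-x|,\,|y'-x|<r}\big\{|\nabla b(y)-\nabla b(y')|+\cW(\nu(y,\cdot),\nu(y',\cdot))\big\}\to0.
\end{equation}
\end{defn}

\begin{rmk}
Condition \eqref{spread} holds whenever all the measures $\nu(x,\cdot)$ are bounded above by one finite measure.
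Conditions \eqref{contract} and \eqref{slow} concern only the behaviour at infinity.
They hold if, outside some ball, $b(x)+ax$ (for some $a>0$) and $\nu(x,\cdot)$ are Lipschitz functions of $x/|x|$.
This is how the example priors of \citet{Koskela19} are continued to infinity.
\end{rmk}

The \emph{structural constants} of a pair are $d$, $\Lip(b)$, the bound in \eqref{moment} and, if it is regular, $\kappa$, $R_0$ and $C_0$.
Unless stated otherwise, $C$ and $c$ are positive constants which depend only on these and may change from line to line.
The flow of $b$ is denoted by $\Phi_t$.

\begin{prop}\label{basic}
Let $\theta$ be admissible.
\begin{enumerate}
\item The process \eqref{sde} has transition densities, and $u=P_tf$ solves $\partial_tu=Lu$ in the sense of distributions for $f\in C_b$. For bounded $f$ and $t\le1$,
\begin{equation}\label{smoothing}
\Lip(P_tf)\le Ct^{-1/2}\|f\|_\infty.
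\end{equation}
\item Let $\theta_0$ be admissible, with $b-b_0$ bounded. Then $\|P_t-P_t^0\|\le(\sqrt t+2t)\,d_\infty(\theta,\theta_0)$. For $t\le1$, with $C$ depending on both sets of structural constants and on $\|b-b_0\|_\infty$,
\begin{equation}\label{close}
\|P_tf-P_t^0f\|_\infty\le Ct\Lip(f).
\end{equation}
\item If $\theta$ is regular, then for all $t\ge0$,
\begin{gather}
\Lip(P_tf)\le Ce^{-ct}\Lip(f),\label{flat}\\
\E_x|X_t-\Phi_t(y)|^2\le C\jb{x-y}^2,\qquad\E_x|X_t|^2\le e^{-\kappa t}|x|^2+C.\label{track}
\end{gather}
There is a unique stationary law $\pi$. It has second moment at most $C$, and
\begin{equation}\label{mixing}
|P_tf(x)-\pi(f)|\le Ce^{-ct}\jb{x}\|f\|_\infty.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Since $\lambda$ is bounded, $X$ is obtained by inserting jumps into the diffusion with drift $b$.
The semigroup $S_t$ of that diffusion has densities, and so does $P_t$ by conditioning on the last jump.
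The semigroup $S_t$ also satisfies \eqref{smoothing}, by the formula of \citet{Elworthy94} and mollification of $b$.
The rest of part 1 follows from
\begin{equation}\label{duhamel}
P_t=S_t+\int_0^tS_{t-r}JP_r\,dr.
\end{equation}

For the first claim in part 2, change the drift using Girsanov's theorem and Pinsker's inequality, and then change the jumps using Duhamel's formula.
For \eqref{close}, drive the two processes from the same point by the same Brownian motion.
Then $\E|X_t-X_t^0|\le Ct+C\int_0^t\E|X_r-X_r^0|\,dr$, and Gr\"onwall's inequality applies.

For part 3, integrating \eqref{contract} along a segment gives
\begin{equation*}
(x-y)\cdot(b(x)-b(y))\le|x-y|\,(C-\kappa|x-y|).
\end{equation*}
By It\^o's formula and \eqref{moment}, the drift of $|Z_t|^2$ is at most $C-\kappa|Z_t|^2$ both for $Z_t=X_t-\Phi_t(y)$ and for $Z_t=X_t$.
This proves \eqref{track}.

For \eqref{flat} we use reflection coupling with a concave distance, following \citet{Eberle16}.
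Run two copies of $X$ with reflected Brownian motions and independent jumps until they meet, and identically afterwards.
If $\rho_t$ is their distance and $\omega$ is concave and increasing, then before they meet the drift of $\omega(\rho_t)$ is at most $2\omega''(\rho)+\omega'(\rho)(C_1-\kappa\rho)$ for some $C_1$.
For $\omega(\rho)=\rho+A(1-e^{-C_1\rho})$ this is at most
\begin{equation*}
-AC_1^2e^{-C_1\rho}+C_1-\kappa\rho\le-\kappa\rho/2,
\end{equation*}
provided that $AC_1\ge e^{2C_1^2/\kappa}$.
As $\omega(\rho)$ is comparable to $\rho$, we get $\E\rho_t\le Ce^{-ct}\rho_0$, and hence \eqref{flat}.
This contraction and \eqref{track} give the claims about $\pi$, with \eqref{mixing} following from \eqref{smoothing} and \eqref{flat}.
\end{proof}

\section{Identifiability for discrete observations}\label{identifiability}

The obstruction to identifiability is described by the following objects, none of which depends on the lag.

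\begin{defn}
For a regular pair and bounded $f$, let
\begin{equation*}
\|f\|_*:=\lim_{t\to\infty}\|P_tf\|_\infty,\qquad\cN:=\{f\in C_b:\|f\|_*=0\}.
\end{equation*}
A \emph{bound state} is a non-constant $\phi\in C_b$ such that $P_t\phi=e^{\zeta t}\phi$ for some $\zeta\in\C$ and all $t\ge0$.
\end{defn}

The limit is decreasing, and defines a continuous seminorm with $\|P_tf\|_*=\|f\|_*$.
Thus $\cN$ is closed and invariant.
By \eqref{flat}, a bound state has $\operatorname{Re}\zeta\le-c$ and belongs to $\cN$.

\begin{thm}\label{ident}
Let $\theta_0$ be regular. Then $\cN^0$ is finite-dimensional, and it is trivial if and only if $\theta_0$ has no bound state.

Let $\theta$ be admissible, with $b-b_0$ bounded, and suppose that $P_\delta=P_\delta^0$ for one $\delta>0$.
Then $b=b_0$ and $\lambda=\lambda_0$.
Moreover, there are $q\le\dim\cN^0$, $\phi_j\in\cN^0$ and $\psi_j\in L^1(\R^d)$ such that
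\begin{equation}\label{finite_rank}
\nu(x,dz)-\nu_0(x,dz)=\sum_{j=1}^q\phi_j(x)\,\psi_j(x+z)\,dz\qquad\text{for all }x.
\end{equation}
In particular, $\theta=\theta_0$ if $\theta_0$ has no bound state.
If both pairs have bounded jump sizes, then $\theta=\theta_0$ unless $\theta_0$ has a compactly supported bound state.
\end{thm}

\begin{rmk}
Some restriction on $b-b_0$ is necessary.
In the plane and without jumps, the drifts $-x$ and $-x+(2\pi/\delta)(-x_2,x_1)$ are aliases.
Section \ref{aliases} shows that \eqref{finite_rank} can be non-zero, and that \eqref{slow} cannot be omitted when $d\ge2$.
\end{rmk}

The proof rests on two properties of a regular pair:
\begin{enumerate}
\item $P_1$ is compact on $\cN$.
\item No orbit $P_tg$ decays faster than a fixed exponential rate.
\end{enumerate}
They are established in Lemmas \ref{compact} and \ref{no_fast}, in forms which will also serve in Section \ref{consistency}.
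We use Wiener's Tauberian theorem \citep[Chapter 9]{Rudin91} in the following form.
If $\mu$ is a probability measure whose characteristic function has no zeros, and $F\in C_b$ satisfies $\int F(h+z)\,\mu(dz)=0$ for all $h$, then $F=0$.
This reduces to the usual $L^1$ statement by convolving $\mu$ with a Gaussian.

\begin{lem}\label{compact}
Let $\theta$ be regular. If $\sup_n\|u_n\|_\infty<\infty$ and $\|u_n\|_*\to0$, then $(P_1u_n)$ has a uniformly convergent subsequence.
\end{lem}

\begin{proof}
For bounded Lipschitz $u$, \eqref{track} gives $|P_tu(\Phi_{-t}(a))-u(a)|\le C\Lip(u)$ for all $t$ and $a$.
Hence $\|u\|_\infty\le\|u\|_*+C\Lip(u)$.
Applying this to $P_Tu$ and using \eqref{smoothing} and \eqref{flat}, we obtain
\begin{equation}\label{star}
0\le\|P_Tu\|_\infty-\|u\|_*\le Ce^{-cT}\|u\|_\infty
\end{equation}
for all bounded $u$ and $T\ge1$.

Assume that $\|u_n\|_\infty\le1$. The functions $v_n:=P_1u_n$ are uniformly Lipschitz.
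By the Arzel\`a--Ascoli theorem, it suffices to show that $\limsup_n\sup_{|x|\ge R}|v_n(x)|\to0$ as $R\to\infty$.
If this fails, then along a subsequence there are $|a_n|\to\infty$ such that $v_n(a_n+\cdot)$ converges locally uniformly to some $F\in C_b$ with $F(0)\ne0$.

Fix an integer $T\geq 1$, and let $y_t:=\Phi_{t-T}(a_n)$ for $0\le t\le T$.
Then $\min_t|y_t|\to\infty$ as $n\to\infty$.
Let $B_t$ be the average of $\nabla b$ over the unit ball around $y_t$.
Given $\xi\in\R^d$, solve $\dot\xi_t=-B_t^\top\xi_t$ with $\xi_T=\xi$.
For large $n$, \eqref{contract} gives $|\xi_t|\le e^{-\kappa(T-t)}|\xi|$.
Also $\xi_0=A_n^\top\xi$ for a matrix $A_n$ with $|A_n^{-1}|\le e^{CT}$.

Fix $h\in\R^d$, start $X$ from $y_0+A_n^{-1}h$, and set $Z_t:=X_t-y_t$.
By It\^o's formula, $\varphi(t):=\E e^{i\xi_t\cdot Z_t}$ satisfies $\varphi(0)=e^{i\xi\cdot h}$ and $\varphi'=\Psi_t\varphi+r_t$, where
\begin{align*}
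\Psi_t&=-\tfrac12|\xi_t|^2+\int(e^{i\xi_t\cdot z}-1)\,\nu(y_t,dz),\\
|r_t|&\le C|\xi|\,\E\big[|b(y_t+Z_t)-b(y_t)-B_tZ_t|+\cW(\nu(y_t+Z_t,\cdot),\nu(y_t,\cdot))\big].
\end{align*}
The last integrand is at most $C\jb{Z_t}$, and by \eqref{slow} it tends to zero uniformly on bounded sets of values of $Z_t$.
By \eqref{track}, $\E|Z_t|^2$ is bounded in $n$ and $t$.
Hence $\sup_t|r_t|\to0$, and
\begin{equation}\label{char}
\E e^{i\xi\cdot(X_T-a_n)}=e^{i\xi\cdot h}\exp\Big(\int_0^T\Psi_t\,dt\Big)+o(1).
\end{equation}
The integral does not depend on $h$, and its modulus is at most $C\jb{\xi}^2$ uniformly in $T$.

Pass to a subsequence along which, for every integer $T$, the law of $X_T-a_n$ with $h=0$ converges to some $\mu_T$.
By \eqref{char}, the law with general $h$ converges to the translate of $\mu_T$ by $h$.
Since $\|v_n\|_*\to0$, \eqref{star} yields
\begin{equation*}
\Big|\int F(h+z)\,\mu_T(dz)\Big|=\lim_n|\E v_n(X_T)|\le Ce^{-cT}\qquad\text{for all }h.
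\end{equation*}
The $\mu_T$ have bounded second moments by \eqref{track}, and $|\hat\mu_T(\xi)|\ge e^{-C\jb{\xi}^2}$.
Wiener's theorem, applied to a limit point of $(\mu_T)$, gives $F=0$. This is a contradiction.
\end{proof}

The next lemma uses the Dirichlet quotient of backward uniqueness theory \citep{Agmon67,Bardos73}.
What is special here is that contraction at infinity pulls the quotient below a level which does not depend on the initial function.

\begin{lem}\label{no_fast}
Let $\theta$ be regular. There is a $C_2$, depending only on the structural constants, such that every bounded Lipschitz $g\ne0$ satisfies
\begin{equation*}
\|P_tg\|_\infty\ge\exp\Big\{-C_2\Big(1+t+\frac{\|\nabla g\|_w^2}{\|g\|_w^2}\Big)\Big\}\|g\|_w\qquad\text{for all }t\ge0.
\end{equation*}
\end{lem}

\begin{proof}
We first make the drift contracting everywhere by a change of weight.
Set $\eta:=\sqrt{\kappa/8}$, and let $\bar b$ be a mollification of $b$ at a scale at most $1$ with $\|b-\bar b\|_\infty\le\eta$.
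Let
\begin{equation*}
\psi(x):=-K\jb{x}\chi_\ell(x)+\tfrac{d+1}{2}\log\jb{x/\ell},\qquad K:=(\Lip(b)+\kappa)\jb{R_0+1}^3.
\end{equation*}
The Hessian of the first term is at most $-K\jb{x}^{-3}I$ for $|x|\le\ell$, and is $O(K/\ell)$ elsewhere.
The Hessian of the second is $O(\ell^{-2})$.
Thus we can fix $\ell$ so large that $\beta:=\bar b+\nabla\psi$ satisfies $h\cdot\nabla\beta\,h\le-\kappa|h|^2/2$ on all of $\R^d$.
The function $\gamma:=\operatorname{div}\beta$ is bounded and has bounded gradient, and $e^{-2\psi}$ is comparable to $w$.

The function $v:=e^{-\psi}P_tg$ solves $\partial_tv=\frac12\Delta v+\beta\cdot\nabla v+F$, with
\begin{equation*}
F=(b-\bar b)\cdot\nabla v+\big(\tfrac12\Delta\psi+\tfrac12|\nabla\psi|^2+b\cdot\nabla\psi\big)v+e^{-\psi}J(e^\psi v).
\end{equation*}
The coefficient in brackets is bounded, because $|\nabla\psi|\le C/\jb{x}$.
Since $w(x)\le C\jb{z}^{d+1}w(x+z)$, the Cauchy--Schwarz inequality and \eqref{moment} give
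\begin{equation*}
w(x)\Big|\int f(x+z)\,\nu(x,dz)\Big|^2\le C\int(w|f|^2)(x+z)\,\nu(x,dz).
\end{equation*}
Hence $\|Jf\|_w\le C\|f\|_w$ by \eqref{spread}.
Write $\|\cdot\|$ for the $L^2(dx)$ norm and $(\cdot,\cdot)$ for the real part of its inner product.
We have shown that $\|F\|\le\eta\|\nabla v\|+C\|v\|$.

Integration by parts gives
\begin{align}
\tfrac{d}{dt}\|v\|^2&=-\|\nabla v\|^2-(\gamma v,v)+2(F,v),\label{energy0}\\
\tfrac{d}{dt}\|\nabla v\|^2&=-\|\Delta v\|^2+2(\nabla\beta\,\nabla v,\nabla v)-(\gamma\nabla v,\nabla v)-2(F,\Delta v).\label{energy1}
\end{align}
To justify this, note that $v$ is bounded in $H^1$ by \eqref{flat}.
The function $\chi_jv$ has compact support and solves the same equation with a source $F_j$.
On bounded time intervals $F_j\to F$ in $L^2(dt\,dx)$, because $\beta\cdot\nabla\chi_j$ is uniformly bounded.
By $L^2$ regularity for the heat equation, \eqref{energy0} and \eqref{energy1} hold for the $\chi_jv$ and for their differences.
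The identities for differences show that $(\chi_jv)$ is Cauchy in $L^2_{\rm loc}(dt;H^2)$, so both identities pass to the limit.

While $v\ne0$, let $\Lambda:=\|\nabla v\|^2/\|v\|^2$ and $r:=-\Delta v-\Lambda v$.
Then
\begin{equation*}
\|r\|^2=\|\Delta v\|^2-\Lambda\|\nabla v\|^2,\qquad(\gamma\nabla v,\nabla v)-\Lambda(\gamma v,v)=(\gamma v,r)-(v\nabla\gamma,\nabla v).
\end{equation*}
Subtracting $\Lambda$ times \eqref{energy0} from \eqref{energy1} therefore gives
\begin{align*}
\|v\|^2\Lambda'&\le-\|r\|^2-\kappa\|\nabla v\|^2+(2\eta\|\nabla v\|+C\|v\|)\|r\|+C\|v\|\|\nabla v\|\\
&\le-\tfrac{\kappa}{2}\|\nabla v\|^2+C\|v\|^2.
\end{align*}
Thus $\Lambda(t)\le e^{-\kappa t/2}\Lambda(0)+C$.
By \eqref{energy0}, $\frac{d}{dt}\log\|v\|\ge-\Lambda-C$.
So $v$ never vanishes, and $\|v(t)\|\ge e^{-2\Lambda(0)/\kappa-Ct}\|v(0)\|$.
It remains to note that $\|v(t)\|\le C\|P_tg\|_\infty$ and $\Lambda(0)\le C(1+\|\nabla g\|_w^2/\|g\|_w^2)$.
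\end{proof}

\begin{proof}[Proof of Theorem \ref{ident}]
If $0\ne f\in C_b$, then $P_t^0f$ is non-zero and Lipschitz for small $t>0$.
By Lemma \ref{no_fast}, every $P_t^0$ is injective on $C_b$, and $\liminf_m\|P_m^0f\|_\infty^{1/m}\ge e^{-C_2}$.
By Lemma \ref{compact}, $P_1^0$ is a compact operator on $\cN^0$.
So $\cN^0$ is the direct sum of a finite-dimensional space and a closed invariant space on which the spectral radius is less than $e^{-C_2}$.
The second space must be trivial, and hence $\dim\cN^0<\infty$.
It follows that $P_t^0$ acts on $\cN^0$ as a matrix exponential, whose generator is $L^0$ in the sense of distributions.
Every non-trivial $L^0$-invariant subspace of $\cN^0$ contains an eigenvector, which is a bound state.
This proves the first assertion.

Now let $D:=L-L^0$ and $E_t:=P_t-P_t^0$, and take $f\in C_c^\infty$.
The operator $P_\delta=P_\delta^0$ commutes with both semigroups.
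By \eqref{close} and \eqref{flat},
\begin{equation*}
\|P_{m\delta}^0E_tf\|_\infty=\|E_tP_{m\delta}^0f\|_\infty\le Cte^{-cm\delta}\Lip(f).
\end{equation*}
As $t\to0$, Dynkin's formula gives $E_tf/t\to Df\in C_b$ boundedly and pointwise.
Therefore $Df\in\cN^0$, and $D$ has finite rank $q\le\dim\cN^0$ on $C_c^\infty$.
Choose a basis $\phi_1,\ldots,\phi_q$ of its range and points $x_1,\ldots,x_q$ with $\phi_i(x_j)=\mathbf 1_{\{i=j\}}$, so that
\begin{equation}\label{interp}
Df(x)=\sum_j\phi_j(x)\,Df(x_j).
\end{equation}

Let $V:=b-b_0$ and $x\notin\{x_1,\ldots,x_q\}$.
Take $f_n(y):=n^{-1}\chi_\eta(y-x)\sin(nV(x)\cdot(y-x))$, with $\eta$ so small that $f_n$ vanishes near every $x_j$.
Then $Df_n(x)\to|V(x)|^2$ and $Df_n(x_j)\to0$.
So $V(x)=0$, and $b=b_0$ by continuity.

Now $D=J-J^0$, so $Df(x)=\sigma_x(f)$ for finite signed measures $\sigma_x$, and $\sigma_x=\sum_j\phi_j(x)\sigma_{x_j}$ by \eqref{interp}.
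By \eqref{duhamel}, $E_tu/t\to Du$ boundedly and pointwise for every bounded Lipschitz $u$.
Hence $P_\delta Df=DP_\delta f$, which reads
\begin{equation*}
\sum_j(P_\delta\phi_j)(x)\,\sigma_{x_j}=\sigma_xP_\delta\qquad\text{for all }x.
\end{equation*}
The measures on the right are absolutely continuous, and the functions $P_\delta\phi_j$ are linearly independent.
So each $\sigma_{x_j}$ has a density $\psi_j$.
In particular $\lambda_0(x)-\lambda(x)=\sigma_x(\{x\})=0$, and \eqref{finite_rank} follows.

Finally, suppose that the jump sizes are bounded.
Then each $Df$ has compact support, and the compactly supported elements of $\cN^0$ form an $L^0$-invariant subspace.
If $D\ne0$, this subspace is non-trivial and contains a bound state.
\end{proof}

The following conditions can be read directly from the coefficients.
Apart from bounded jump sizes, they impose no structure on the competing pair $\theta$.

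\begin{cor}\label{explicit}
In the setting of Theorem \ref{ident}, $\theta=\theta_0$ in each of the following cases.
\begin{enumerate}
\item Every $\nu_0(x,\cdot)$ is singular with respect to Lebesgue measure. This includes $\nu_0=0$.
\item Both pairs have bounded jump sizes, and $\nu_0(x,dz)=\lambda_0(x)F(dz)$ for a probability measure $F$ and a positive function $\lambda_0$.
\item Both pairs have bounded jump sizes, and there are $0<r'<r$ such that every $\nu_0(x,\cdot)$ is supported in $(-\infty,r]^d$ and has a positive density $k(x,\cdot)$ on $[r',r]^d$, with $k\in C^d(\R^d\times[r',r]^d)$.
\end{enumerate}
In cases 2 and 3, $\theta_0$ has no compactly supported bound state.
\end{cor}

\begin{proof}
In case 1, the right side of \eqref{finite_rank} is the absolutely continuous part of $\nu(x,\cdot)$.
It is non-negative and has mass $\lambda(x)-\lambda_0(x)=0$, so it vanishes.

For the other cases, suppose that $\phi$ is a bound state with compact support $S$.
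Outside $S$, the equation $L^0\phi=\zeta\phi$ reduces to
\begin{equation}\label{outside}
\int\phi(x+z)\,\nu_0(x,dz)=0,\qquad x\notin S.
\end{equation}
By the theorem of supports \citep[Theorem 4.3.3]{Hormander90}, convex hulls of supports add under convolution of compactly supported distributions.
In case 2 this gives $\operatorname{conv}S-\operatorname{supp}F\subseteq\operatorname{conv}S$, which forces $\operatorname{supp}F=\{0\}$ and is impossible.

In case 3, write $\ell(y):=y_1+\cdots+y_d$, and let $H:=\{y:\ell(y)<\min_S\ell+\eta\}$ for a small $\eta>0$.
For $a\in H$, the point $x=a-(r,\ldots,r)$ lies outside $S$.
If $y\in S$ and $y\le a$ coordinatewise, then $0\le a_i-y_i<\eta$ for all $i$.
Thus \eqref{outside} reads $\int_{y\le a}K(a,y)\phi(y)\,dy=0$, where $K(a,y):=k(x,y-x)$.
Applying $\partial_{a_1}\cdots\partial_{a_d}$ gives
\begin{equation*}
K(a,a)\phi(a)=-\sum_{\emptyset\ne I\subseteq\{1,\ldots,d\}}\int_{y_I\le a_I}(\partial_{a_I}K)(a,y)\,\phi(y)\big|_{y_{I^c}=a_{I^c}}\,dy_I.
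\end{equation*}
Since $K(a,a)$ is bounded below on $S$, we get $\sup_H|\phi|\le C\eta\sup_H|\phi|$, with $C$ depending on $k$ and $S$ but not on $\eta$.
For small $\eta$ this means that $\phi=0$ on $H$.
But $H$ is open and meets $S$, a contradiction.
\end{proof}

We close the section by showing that bound states are exceptional, whether or not jumps are bounded.
Call $\theta$ an \emph{Ornstein--Uhlenbeck pair} if $b(x)=Bx$ with $B+B^\top$ negative definite, and $\nu$ satisfies \eqref{moment} and does not depend on $x$.

\begin{thm}\label{generic}
Let $\theta_0$ and $\theta_1$ be regular, with $b_1-b_0$ bounded, and suppose that $\theta_1$ has no bound state.
Then $\theta_\tau:=(1-\tau)\theta_0+\tau\theta_1$ has a bound state for only finitely many $\tau\in[0,1]$.

Ornstein--Uhlenbeck pairs have no bound state.
Hence, for $B$ as above, pairs with no bound state are $d_\infty$-dense among regular pairs with $b(x)-Bx$ bounded.
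\end{thm}

\begin{proof}
For an Ornstein--Uhlenbeck pair, $\|P_tf\|_\infty=\sup_h|\E f(h+X_t)|$, where $X_0=0$.
So $f\in\cN$ implies $\int f(h+z)\,\pi(dz)=0$ for all $h$.
The law $\pi$ is infinitely divisible, so its characteristic function has no zeros, and Wiener's theorem gives $f=0$.

The pairs $\theta_\tau$ are regular with common structural constants.
Let $T(\tau):=P_1^{\theta_\tau}$, acting on $L^\infty(\R^d)$.
Put $\sigma:=\tau-\frac12$, $V:=b_1-b_0$ and $\rho:=d(\nu_1-\nu_0)/d\nu_{1/2}\in[-2,2]$.
The density of the path law on $[0,1]$ under $\theta_\tau$, relative to that under $\theta_{1/2}$, is
\begin{equation*}
\exp\Big\{\sigma\int_0^1V(X_t)\cdot dW_t-\int_0^1\Big(\frac{\sigma^2}{2}|V|^2+\sigma(\lambda_1-\lambda_0)\Big)(X_t)\,dt\Big\}\prod_{\rm jumps}\big(1+\sigma\rho(X_{t-},X_t-X_{t-})\big).
\end{equation*}
This is entire in $\sigma$, and its maximum modulus on any disc has expectation bounded uniformly in the starting point.
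So $T$ extends to an entire operator-valued function.

Let $Z$ be the set of $(\tau,\mu)\in\C^2$ for which $T(\tau)-\mu$ is not injective, and let $\Sigma$ be the set of $\tau\in[0,1]$ for which $\theta_\tau$ has a bound state.
If $\tau\in[0,1]$ and $0<|\mu|<1$, the kernel of $T(\tau)-\mu$ lies in $\cN^{\theta_\tau}$.
So $(\tau,\mu)\in Z$ for only finitely many such $\mu$, and only if $\tau\in\Sigma$.
Conversely, by \eqref{flat} and Lemma \ref{no_fast}, each $\tau\in\Sigma$ has such a $\mu$ in the fixed annulus $\mathbb A:=\{e^{-C_2}\le|\mu|\le e^{-c}\}$.

We claim that $Z$ is an analytic set near each $(\tau',\mu')\in[0,1]\times\mathbb A$.
Let $S:=T(\tau')-\mu'$, and suppose that $(u_n)$ is bounded and $Su_n\to0$.
Then $\|u_n\|_*=\|T(\tau')u_n\|_*\le|\mu'|\,\|u_n\|_*+o(1)$, so $\|u_n\|_*\to0$.
By Lemma \ref{compact}, $(u_n)$ has a convergent subsequence.
Hence $S$ has a finite-dimensional kernel and is bounded below on a closed complement of it.
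Every bounded operator from a subspace of a Banach space into $L^\infty$ extends boundedly to the whole space \citep[Section 4.3]{Albiac06}.
Extending the partial inverse of $S$ gives a bounded $G$ with $GS=I-Q$, where $Q$ is a projection onto $\ker S$.

Near $(\tau',\mu')$ we can therefore write $G(T(\tau)-\mu)=I+H(\tau,\mu)-Q$, with $H$ holomorphic and $\|H\|<1$.
Any null vector of $T(\tau)-\mu$ lies in $(I+H)^{-1}\ker S$.
If $(e_j)$ is a basis of $\ker S$, then $(\tau,\mu)\in Z$ exactly when the vectors $(T(\tau)-\mu)(I+H)^{-1}e_j$ are linearly dependent.
Pairing them with linear functionals expresses this as the vanishing of a family of holomorphic determinants, which proves the claim.

Let $\tau'$ be an accumulation point of $\Sigma$.
By compactness of $\mathbb A$, some $(\tau',\mu')$ with $\mu'\in\mathbb A$ is a non-isolated point of $Z$.
So $Z$ contains a non-constant holomorphic curve through this point.
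The coordinate $\tau$ is not constant on the curve, because only finitely many $\mu$ near $\mu'$ lie over $\tau'$.
By the open mapping theorem, $\Sigma$ contains a neighbourhood of $\tau'$ in $[0,1]$.
The set of accumulation points of $\Sigma$ is thus open and closed in $[0,1]$, and does not contain $1$.
It is empty, so $\Sigma$ is finite.
\end{proof}

\section{Consistency and contraction}\label{consistency}

The weak topology of \citet{vanderMeulen13} and \citet{Koskela19} is generated by the maps $\theta\mapsto P^\theta_\delta f\in L^1(\rho)$ for $f\in C_b$, where $\rho$ is a fixed finite measure of full support.
Theorem \ref{ident} turns consistency in this topology into consistency for the coefficients.

\begin{cor}\label{upgrade}
Let $\theta_0$ be regular, with no compactly supported bound state.
Let $\Theta\ni\theta_0$ be a set of admissible pairs on which the following are uniformly bounded: $\Lip(b)$, $\|b-b_0\|_\infty$, the jump intensity, the jump sizes, and the $\cW$-Lipschitz constant of $x\mapsto\nu(x,\cdot)$.
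If the posterior on $\Theta$ is almost surely weakly consistent at $\theta_0$, then for all $R,\eta>0$, almost surely,
\begin{equation*}
\Pi\Big(\sup_{|x|\le R}\big\{|b(x)-b_0(x)|+\cW(\nu(x,\cdot),\nu_0(x,\cdot))\big\}\ge\eta\,\Big|\,x_{0:n}\Big)\to0.
\end{equation*}
\end{cor}

\begin{proof}
By the Arzel\`a--Ascoli theorem, the closure $\bar\Theta$ for locally uniform convergence is compact, and its elements obey the same bounds.
Couple the processes of $\theta,\theta'\in\bar\Theta$ from a common starting point, using the same Brownian motion and $\cW$-optimal couplings of the jumps.
Gr\"onwall's inequality gives
\begin{equation*}
\E|X_\delta-X'_\delta|\le C\int_0^\delta\E\big[|b-b'|(X_t)+\cW(\nu(X_t,\cdot),\nu'(X_t,\cdot))\big]\,dt,
\end{equation*}
with $C$ uniform over $\bar\Theta$.
So $\theta\mapsto P_\delta^\theta f\in L^1(\rho)$ is continuous on $\bar\Theta$ for bounded Lipschitz $f$.
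The inequality in the statement defines a compact subset of $\bar\Theta$.
By Theorem \ref{ident}, each of its points is separated from $\theta_0$ by one of these maps.
A finite subcover produces a weak neighbourhood of $\theta_0$ which misses the whole subset.
\end{proof}

For rates we need a smoothness class.
We take jump densities with polynomial tails, so that the data reach far into the state space.

\begin{defn}\label{model}
Fix an integer $s\ge1$, an exponent $\alpha>2d+1$ and $M>1$.
Let $\Theta_s$ be the set of regular pairs which satisfy \eqref{contract} with $\kappa=1/M$ and $R_0=M$, and for which $\nu(x,dz)=k(x,z)\,dz$ with $\jb{z}^\alpha k(x,z)\ge1/M$ and
\begin{equation*}
\|\jb{z}^\alpha k\|_{C^s(\R^{2d})}+\|b(x)+x\|_{C^{s+d+1}(\R^d)}+\|\lambda\|_{C^{s+d+1}(\R^d)}\le M.
\end{equation*}
We take $M$ so large that $\theta_{OU}:=(-x,\jb{z}^{-\alpha}dz)$ satisfies these inequalities strictly.
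\end{defn}

From here on, constants may also depend on $s$, $\alpha$, $M$ and $\delta$.
For functions of two variables we write $\|h\|_w^2:=\iint|h(x,z)|^2w(x)\,dz\,dx$.
Prior mass is measured in the metric
\begin{equation*}
\mathsf d(\theta,\theta')^2:=\sup_x\jb{x}^{-2}\Big\{|b(x)-b'(x)|^2+\int|k(x,z)-k'(x,z)|^2\jb{z}^\alpha dz\Big\}.
\end{equation*}
Approximation to accuracy $\eta$ in $\mathsf d$ involves only the values of uniformly bounded, uniformly Lipschitz functions on a ball of radius $C\eta^{-C}$.
So, for some $a_0$ and all $\eta\in(0,1)$,
\begin{equation}\label{entropy}
\Theta_s\text{ is covered by at most }\exp(C\eta^{-a_0})\text{ sets of $\mathsf d$-diameter at most }\eta.
\end{equation}

\begin{thm}\label{rates}
Let $\Pi$ be a prior on $\Theta_s$ such that, for some $A,a>0$,
\begin{equation}\label{mass}
\Pi(\theta:\mathsf d(\theta,\theta_0)<\eta)\ge\exp(-A\eta^{-a})\qquad\text{for all }\theta_0\in\Theta_s,\ \eta\in(0,1).
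\end{equation}
\begin{enumerate}
\item The pairs with no bound state form a $d_\infty$-open and dense subset of $\Theta_s$.
Each of them has a $d_\infty$-neighbourhood $U\subset\Theta_s$ and a constant $K$ for which the posterior probability of
\begin{equation*}
\big\{\|k-k_0\|_w\le K(\log n)^{-s/2},\quad\|b-b_0\|_w\le K(\log n)^{-(2s+d+2)/4}\big\}
\end{equation*}
tends to $1$ in $\Prb^{\theta_0}$-probability, uniformly in $\theta_0\in U$.
\item For every $d_\infty$-neighbourhood $U$ of $\theta_{OU}$ in $\Theta_s$,
\begin{equation*}
\liminf_{n\to\infty}\inf_{\hat k}\sup_{\theta_0\in U}\Prb^{\theta_0}\big(\|\hat k-k_0\|_w\ge c(\log n)^{-s/2}\big)\ge\tfrac12,
\end{equation*}
where the infimum is over all estimators based on $x_{0:n}$.
\end{enumerate}
\end{thm}

\begin{rmk}
The prior is spread over all of $\Theta_s$, not only over $U$.
By Section \ref{aliases}, $\Theta_s$ contains aliases when $M$ is large, so an exceptional set cannot be avoided.
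The exponent $s/2$ is the one that \citet{Neumann09} found, for a different loss, for L\'evy processes with a Gaussian part.
\end{rmk}

The upper bound needs three lemmas.
The first quantifies the absence of bound states, the second is a stability estimate for the map $P_\delta\mapsto\theta$, and the third gives a polynomial rate for $P_\delta$.

\begin{lem}\label{coercive}
Consider a family of regular pairs with common structural constants, and a member $\bar\theta$ with no bound state.
There are a $d_\infty$-neighbourhood $U$ of $\bar\theta$ in the family and a constant $C_U$ such that
\begin{equation*}
\|g\|_w\le N^{-1}\|\nabla g\|_w+e^{C_UN^2}\|g\|_*+e^{-N^2}\|g\|_\infty
\end{equation*}
for every pair in $U$, every bounded Lipschitz $g$ and every $N\ge1$.
In particular, no pair in $U$ has a bound state.
\end{lem}

\begin{proof}
Let $\eta:=e^{-C_2-1}$.
We claim that for $\bar\theta$ there is a $K$ with
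\begin{equation}\label{peetre}
\|P_1u\|_\infty\le K\|u\|_*+\tfrac12\eta\|u\|_\infty\qquad\text{for all }u\in C_b.
\end{equation}
Otherwise there are $u_n$ with $\|u_n\|_\infty=1$, $\|u_n\|_*\to0$ and $\|P_1u_n\|_\infty\ge\eta/2$.
By Lemma \ref{compact}, a subsequence of $(P_1u_n)$ converges to a non-zero element of $\cN$, contrary to Theorem \ref{ident}.

By \eqref{star} and part 2 of Proposition \ref{basic}, both $P_1u$ and $\|u\|_*$ are $d_\infty$-continuous in the pair, uniformly over $\|u\|_\infty\le1$.
So \eqref{peetre} holds on a neighbourhood $U$ of $\bar\theta$, with $\eta$ in place of $\eta/2$.
Iterating it gives $\|P_mg\|_\infty\le2K\|g\|_*+\eta^m\|g\|_\infty$.
We may assume that $\|\nabla g\|_w<N\|g\|_w$, and then Lemma \ref{no_fast} yields
\begin{equation*}
\|g\|_w\le2Ke^{C_2(1+m+N^2)}\|g\|_*+e^{C_2(1+N^2)-m}\|g\|_\infty.
\end{equation*}
Take $m=\lceil(2C_2+1)N^2\rceil$.
For the last assertion, let $g$ be a bound state and $N\to\infty$.
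\end{proof}

Given $\theta_0\in\Theta_s$, define
\begin{equation*}
\eps(\theta):=\sup_x\jb{x}^{-2}\|p_\delta^\theta(x,\cdot)-p_\delta^0(x,\cdot)\|_1.
\end{equation*}

\begin{lem}\label{stability}
Let $U\subset\Theta_s$ be as in Lemma \ref{coercive}. There are $K,\eps_0>0$ with the following property.
If $\theta_0\in U$, $\theta\in\Theta_s$, $0<\eps\le\eps_0$ and $\eps(\theta)\le\eps$, then
\begin{equation*}
\|k-k_0\|_w\le K(\log1/\eps)^{-s/2},\qquad\|b-b_0\|_w\le K(\log1/\eps)^{-(2s+d+2)/4}.
\end{equation*}
\end{lem}

\begin{proof}
Constants may now depend on $U$.
The seminorm $\|\cdot\|_*$ and the flow $\Phi$ are those of $\theta_0$, and $D$ and $E_t$ are as in the proof of Theorem \ref{ident}.
Put $V:=b-b_0$, $l:=\lambda-\lambda_0$ and $h:=k-k_0$.
Let $N\ge1$, $|\xi|\le N$ and $f(x):=e^{i\xi\cdot x}$.
Then $Df=f\sigma(\cdot,\xi)$, where
\begin{equation*}
\sigma(x,\xi):=i\xi\cdot V(x)-l(x)+\hat h(x,\xi),\qquad\hat h(x,\xi):=\int e^{i\xi\cdot z}h(x,z)\,dz,
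\end{equation*}
and $|\sigma|+|\nabla_x\sigma|\le CN$.

We first show that a truncation of $Df$ is small in $\|\cdot\|_*$.
For $T=m\delta$ and $t\le1$ we have the identity
\begin{equation*}
P_T^0E_t=E_tP_T^0+P_tE_T-E_TP_t.
\end{equation*}
Telescoping and \eqref{track} give $|E_Tu(x)|\le Cm\eps\jb{x}^2\|u\|_\infty$.
Together with \eqref{close} and \eqref{flat}, this yields
\begin{equation*}
|P_T^0E_tf(x)|\le CtNe^{-cT}+Cm\eps\jb{x}^2.
\end{equation*}
For both pairs, $|Lf(y)-Lf(x)|\le CN^3\jb{x}|y-x|$ and $\E_x|X_t-x|\le C\sqrt t\jb{x}$.
Dynkin's formula therefore gives $|E_tf-tDf|(x)\le CN^3t^{3/2}\jb{x}^2$.
Choosing $t=\eps^{2/3}$, we obtain
\begin{equation*}
|P_T^0Df(x)|\le CN^3\big(e^{-cT}+m\eps^{1/3}\jb{x}^2\big).
\end{equation*}
Let $g:=\chi_RDf$ with $R\ge1$.
By \eqref{track}, $P_T^0g(x)$ differs from $\chi_R(\Phi_T(x))P_T^0Df(x)$ by at most $CN/R$.
Also $\chi_R(\Phi_T(x))=0$ unless $\jb{x}\le Ce^{CT}R$.
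Hence
\begin{equation*}
\|g\|_*\le\|P_T^0g\|_\infty\le CN^3\big(e^{-cT}+e^{CT}R^2\eps^{1/3}+R^{-1}\big).
\end{equation*}
Take $R=\eps^{-c_1}$ and $m=\lceil c_1\log(1/\eps)\rceil$ with $c_1$ small.
Then $\|g\|_*\le CN^3\eps^c$.

Next, set $N:=c_2\sqrt{\log(1/\eps)}$ and apply Lemma \ref{coercive} to $g$, with $2N$ in place of $N$.
We have
\begin{equation*}
\|\nabla g\|_w\le N\|g\|_w+\|\nabla_x\sigma(\cdot,\xi)\|_w+CN/R,\qquad\|\sigma(\cdot,\xi)\|_w\le\|g\|_w+CNR^{-1/2}.
\end{equation*}
If $c_2$ is small enough, it follows that
\begin{equation}\label{symbol}
\|\sigma(\cdot,\xi)\|_w\le N^{-1}\|\nabla_x\sigma(\cdot,\xi)\|_w+Ce^{-N^2}\qquad\text{for all }|\xi|\le N.
\end{equation}

It remains to separate the three terms of $\sigma$. Let
\begin{equation*}
\mathcal S^2:=\int_{|\xi|\le N}\|\sigma(\cdot,\xi)\|_w^2\,d\xi,\qquad\mathcal A:=N^{1+d/2}\|V\|_w+N^{d/2}\|l\|_w+\|h\|_w,
\end{equation*}
and define $\mathcal A'$ like $\mathcal A$, with $V,l,h$ replaced by their gradients in $x$.
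By \eqref{symbol} and Plancherel's theorem, $\mathcal S\le CN^{-1}\mathcal A'+CN^{-s}$.
Since $h(x,\cdot)$ is bounded in $H^s$, the $L^2$ norm of $\hat h(x,\cdot)$ on $\{|\xi|\ge N/2\}$ is at most $CN^{-s}$.
Integrating $|i\xi\cdot V-l|^2=(\xi\cdot V)^2+l^2$ over $N/2\le|\xi|\le N$ therefore bounds the first two terms of $\mathcal A$ by $C\mathcal S+CN^{-s}$.
The formula $\hat h=\sigma-i\xi\cdot V+l$ on $|\xi|\le N$ then gives the same bound for the third.
Thus
\begin{equation*}
\mathcal A\le CN^{-1}\mathcal A'+CN^{-s}.
\end{equation*}
For any $\eta>0$, integer $j\ge1$ and large $N$, the interpolation inequality on unit cubes, summed with weight $w$, gives
\begin{equation*}
N^{-1}\|\nabla u\|_w\le\eta\|u\|_w+C_\eta N^{-j}\|\nabla^ju\|_w.
\end{equation*}
Use this with $j=s+d+1$ for $V$ and $l$, and with $j=s$ for $h(\cdot,z)$.
The result is $N^{-1}\mathcal A'\le\eta\mathcal A+C_\eta N^{-s}$.
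For small $\eta$ we conclude that $\mathcal A\le CN^{-s}$, which proves the lemma.
\end{proof}

The last lemma is a quantitative version of the martingale argument of \citet{Walker04}, which \citet{Ghosal06} adapted to Markov chains.

\begin{lem}\label{forward}
Under \eqref{mass} there is a $\gamma>0$ such that $\Pi(\eps(\theta)>n^{-\gamma}\,|\,x_{0:n})\to0$ in $\Prb^{\theta_0}$-probability, uniformly in $\theta_0\in\Theta_s$.
\end{lem}

\begin{proof}
By Girsanov's theorem, the path laws on $[0,\delta]$ of $\theta,\theta'\in\Theta_s$ started from $x$ are equivalent. Their Kullback--Leibler divergence is
\begin{equation*}
\E_x^\theta\int_0^\delta\Big\{\tfrac12|b-b'|^2+\int\Big(k\log\frac{k}{k'}-k+k'\Big)dz\Big\}(X_t)\,dt.
\end{equation*}
The inner integrand is at most $(k-k')^2/k'$, so \eqref{track} gives
\begin{equation}\label{kl}
\operatorname{KL}\big(p_\delta^\theta(x,\cdot),p_\delta^{\theta'}(x,\cdot)\big)\le C\jb{x}^2\,\mathsf d(\theta,\theta')^2.
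\end{equation}
Let $R_n(B):=\int_B\prod_{i\le n}(p_\delta^\theta/p_\delta^0)(x_{i-1},x_i)\,\Pi(d\theta)$.
For $\theta$ in the $\mathsf d$-ball of radius $n^{-1/(a+2)}$ around $\theta_0$, the negative part of the log-likelihood ratio has mean at most $1+Cn^{a/(a+2)}$.
Jensen's inequality on this ball, \eqref{mass} and Markov's inequality show that, with probability tending to $1$,
\begin{equation}\label{denominator}
R_n(\Theta_s)\ge\exp(-n^{(a+1)/(a+2)}).
\end{equation}

Write $\eps:=n^{-\gamma}$, and partition $\R^d$ into cubes of side $c\eps$.
By \eqref{entropy}, the set $\{\eps(\theta)>\eps\}$ is a union of at most $\exp(C\eps^{-a_0})$ measurable sets $B$ of diameter at most $c\eps$.
For each $B$, choose $\theta_B\in B$ and $x_B$ such that $\|p_\delta^{\theta_B}(x_B,\cdot)-p_\delta^0(x_B,\cdot)\|_1>\eps\jb{x_B}^2$.
Let $I_B$ be the cube containing $x_B$.
Since $\jb{x_B}^2\le2/\eps$, at most $\eps^{-C}$ different cubes occur.

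Take $c$ small. By \eqref{kl}, Pinsker's inequality and \eqref{smoothing}, for $x\in I_B$ every mixture of the densities $p_\delta^\theta(x,\cdot)$, $\theta\in B$, is at $L^1$ distance at least $\eps/2$ from $p_\delta^0(x,\cdot)$.
Its Hellinger affinity with $p_\delta^0(x,\cdot)$ is then at most $e^{-\eps^2/32}$.
With $S_n(I):=\#\{i<n:x_i\in I\}$, it follows that
\begin{equation*}
R_n(B)^{1/2}\exp\{\eps^2S_n(I_B)/32\}
\end{equation*}
is a supermartingale in the number of observations, for fixed $\eps$, with mean at most $1$.

Each cube $I$ which occurs has $\pi_0(I)\ge\eps^{C_3}$, for some $C_3$ and all large $n$.
Indeed, let $y$ be its centre and $t:=\eps^3$, and start the process in a fixed ball of $\pi_0$-mass at least $1/2$.
With probability at least a constant times $t\eps^d\jb{y}^{-\alpha}$, the first jump occurs before time $t$ and lands within $c\eps/4$ of $y$.
Since $\sqrt t+t\jb{y}=o(\eps)$, the process then remains in $I$ until time $t$ with probability at least $1/2$.
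Stationarity gives the claim.

By \eqref{mixing}, $\operatorname{Var}S_n(I)\le Cn$.
Let $G_n$ be the event that $S_n(I_B)\ge n\eps^{C_3}/2$ for every $B$.
By Chebyshev's inequality, its probability is at least $1-\eps^{-C}/n$.
Summing over $B$,
\begin{equation*}
\E\big[\mathbf 1_{G_n}R_n(\eps(\theta)>\eps)^{1/2}\big]\le\exp\{C\eps^{-a_0}-n\eps^{C_3+2}/64\}.
\end{equation*}
Choose $\gamma$ so small that $\Prb(G_n)\to1$ and $\eps^{-a_0}+n^{(a+1)/(a+2)}=o(n\eps^{C_3+2})$.
Markov's inequality and \eqref{denominator} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
The set $\Theta_s$ is convex and contains $\theta_{OU}$.
So density follows from Theorem \ref{generic}, and openness from Lemma \ref{coercive}.
Lemmas \ref{stability} and \ref{forward} give the rest of part 1.

For part 2 we compare two hypotheses which differ at high frequency, as is usual in deconvolution.
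Let $P_t$ be the semigroup of $\theta_{OU}$, and let $\phi(x):=e^{-|x|^2/2}\sin(Nx_1)$.
Define $\theta_N$ by $b(x)=-x$ and
\begin{equation*}
k_N(x,z):=\jb{z}^{-\alpha}+c_0N^{-s}\phi(x)\phi(x+z).
\end{equation*}
For small $c_0$ and large $N$ we have $\theta_N\in U$ and $\|k_N-k_{OU}\|_w\ge cN^{-s}$.
As $\int\phi=0$, the generator of $\theta_N$ is that of $\theta_{OU}$ plus the operator $Kf:=c_0N^{-s}\phi\int\phi f$.

A Gaussian integral gives
\begin{equation*}
|e^{v\Delta/2}\phi(x)|\le(1+v)^{-d/2}\exp\Big\{-\frac{|x|^2+vN^2}{2(1+v)}\Big\}.
\end{equation*}
Under $\theta_{OU}$, $X_t$ is the sum of $e^{-t}X_0$, a Gaussian vector of variance $(1-e^{-2t})/2$, and an independent jump term.
So $P_t$ can be written as a Markov operator composed with a heat operator $e^{v\Delta/2}$, in either order, with $v$ comparable to $t$.
Consequently, for $t\le\delta$,
\begin{equation*}
\|P_t\phi\|_\infty\le e^{-cN^2t},\qquad\Big|\int\phi\,P_tf\Big|\le Ce^{-cN^2t}\|f\|_\infty.
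\end{equation*}
If $j\ge1$ and $t_0+\cdots+t_j=\delta$, then $\|P_{t_0}KP_{t_1}\cdots KP_{t_j}\|\le C^je^{-cN^2\delta}$.
Summing the Dyson series gives $\|P_\delta^{\theta_N}-P_\delta\|\le Ce^{-cN^2\delta}$.

Take $N=C\sqrt{\log n}$, so that this norm is at most $n^{-2}$.
Comparing the two processes after $n$ steps and using \eqref{mixing}, we see that their stationary laws differ by $O(1/n)$ in total variation.
The same is then true of the two laws of $x_{0:n}$.
So the error probabilities of any test between $\theta_N$ and $\theta_{OU}$ sum to at least $1-o(1)$, which proves part 2.
\end{proof}

\section{Examples}\label{examples}

We now show that the exceptional case of Theorem \ref{ident} occurs, and that priors satisfying \eqref{mass} exist.

\subsection{Aliased jump diffusions}\label{aliases}

The construction hides a rotation of period $\delta$ in a two-dimensional space of compactly supported bound states.

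\begin{prop}\label{counter}
Let $d\ge1$ and $\delta>0$, and let $b$ be any drift for which $(b,0)$ is regular.
There are distinct L\'evy measures $\nu_a$, $a\in[1,2]$, such that the pairs $(b,\nu_a)$ are regular and all have the same $P_\delta$.
The $\nu_a$ have bounded densities whose ratios lie in $[1/3,3]$.
They can be chosen to have bounded jump sizes and to be independent of $x$ outside a ball.
\end{prop}

\begin{proof}
Let $F\ge0$ be smooth, with $F(0)>0$ and $F(z)\le\jb{z}^{-\alpha}$ for some $\alpha>2d+1$.
Put $H(x):=(1-\chi(x))x$.
For $\Gamma>0$, let $J_*$ be the operator of jumps from $x$ to $y$ at rate
\begin{equation*}
j_*(x,y)\,dy:=\Gamma F(H(y)-H(x))\,dy.
\end{equation*}
Let $\phi_1,\phi_2$ be smooth, real, orthonormal functions with zero integral, supported in the unit ball $B$.
Set $Qf:=\sum_i\phi_i\int\phi_if$.
The kernel $j_*$ does not vary with $x$ for $x\in B$, nor with $y$ for $y\in B$.
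Hence $J_*Q=QJ_*=-\beta Q$, where $\beta:=\int j_*(0,y)\,dy$.

Write $A:=\frac12\Delta+b\cdot\nabla$, and define
\begin{equation*}
L_*:=(I-Q)A(I-Q)+J_*,\qquad\Omega_af:=\frac{2\pi}{\delta}\Big(a\,\phi_1\!\int\phi_2f-a^{-1}\phi_2\!\int\phi_1f\Big).
\end{equation*}
Then $L_*+\Omega_a=A+J_*+K_a$, with $K_a:=-AQ-QA+QAQ+\Omega_a$.
Integration by parts shows that $K_a$ is an integral operator which annihilates constants.
Its kernel $K_a(x,y)$ is supported in $B\times B$, continuous in $x$, and bounded independently of $\Gamma$ and $a$.
On $B\times B$ we have $j_*=\Gamma F(0)$, so $|K_a|\le j_*/2$ for large $\Gamma$.
Thus $L_*+\Omega_a$ is the generator of the regular pair $(b,\nu_a)$, where $\nu_a(x,dz):=(j_*+K_a)(x,x+z)\,dz$.
In the same way, $L_*$ generates a Markov semigroup $T_t$.

We have $L_*Q=QL_*=-\beta Q$, and hence $T_tQ=QT_t=e^{-\beta t}Q$.
Since $\Omega_a=Q\Omega_aQ$, the Dyson series gives
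\begin{equation*}
P_t^{(b,\nu_a)}=T_t+e^{-\beta t}(e^{t\Omega_a}-I).
\end{equation*}
As $\Omega_a^2=-(2\pi/\delta)^2Q$, the last term vanishes at $t=\delta$.
A compactly supported $F$ gives the final assertion.
\end{proof}

With $b(x)=-x$ and $F(z)=\jb{z}^{-\alpha}$, these aliases belong to $\Theta_s$ for large $M$.
To see the role of \eqref{slow}, take scalar aliases with drift $-x$ and adjoin independent Ornstein--Uhlenbeck coordinates without jumps.
The resulting pairs satisfy every hypothesis of Theorem \ref{ident} except \eqref{slow}.
The difference of their L\'evy measures is non-zero and singular, so \eqref{finite_rank} fails.

\subsection{Discrete net priors}

Net priors go back to \citet{Ghosal97}, and were used for jump diffusions by \citet{Koskela19}.
By \eqref{entropy}, $(\Theta_s,\mathsf d)$ has a $2^{-j}$-net with at most $\exp(C2^{ja_0})$ points.
Draw $j\ge1$ with probability $2^{-j}$, and then draw a point uniformly from the $j$th net.
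Using the smallest $j$ with $2^{-j}<\eta$ shows that this prior satisfies \eqref{mass} with $a=a_0$.

\section{Discussion}\label{discussion}

For jump diffusions which contract and vary slowly at infinity, a single lag loses at most a finite-rank part of the generator, once the drift is known up to a bounded function.
Generically it loses nothing, however large the lag or the jump intensity.
With bounded jumps, a loss requires a compactly supported eigenfunction, which is a failure of unique continuation for the non-local operator $L$.
Proposition \ref{counter} shows that the allowance for indistinguishable parameters made by \citet{Koskela19} reflects a real phenomenon, even on the line.
Corollaries \ref{explicit} and \ref{upgrade} show when it can be dispensed with.

The results have several limitations.
The diffusion coefficient is the identity and the jump activity is finite; both facts are used in Lemma \ref{no_fast}.
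Absence of bound states is sufficient for identifiability, and we do not claim that it is necessary.
The lower bound in Theorem \ref{rates} concerns the jump density in a neighbourhood of $\theta_{OU}$, and we have not shown that the rate for the drift is optimal.

Finally, the stability estimate uses the transition kernel at distances which are polynomial in the inverse error.
This is why Theorem \ref{rates} assumes polynomial tails.
With bounded jumps the data explore only a logarithmically growing region.
Corollary \ref{upgrade} still gives consistency in that case, but the optimal rate remains open.

\end{document}
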